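# Exact beam shaping with one phase mask for beams with slowly decaying tails: a convex integration approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a single phase mask converts one prescribed intensity into another with no error at all. In the Fresnel approximation this amounts to finding a function whose modulus and Fourier modulus are both given. We consider, in any dimension, positive profiles of equal power that satisfy a mild regularity condition, which allows jumps, and have sufficiently slowly decaying power-law tails. For every such pair we prove that the minimum error is exactly zero once the space-bandwidth product exceeds a finite threshold. The tails may carry an arbitrarily small share of the power. The admissible tail exponent is very small, but it is optimal up to a factor depending only on the dimension. There is a continuum of exact solutions, and in the short wavelength limit they realize every transport plan between the two intensities.

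**Keywords:** Beam shaping; Phase retrieval; Pauli problem; Convex integration; Uncertainty principle

## 1. Introduction

### 1.1 Physical description and motivation

A monochromatic beam with $d$ transverse dimensions obeys the paraxial equation $\partial_zE=\frac{i}{2k}\Delta E$. A thin transparent element at $z=0$ can change its phase but not its amplitude $g$. The goal of lossless beam shaping is to choose this phase so that the amplitude at a later plane is a given function $G$.

Romero and Dickey [2] identified a dimensionless space-bandwidth product $\beta$ that governs the accuracy of such designs. Gemmer, Venkataramani, Durfee and Moloney [1] studied the same variational problem in connection with shaping along the optical axis. For compactly supported profiles they proved that the least $L^2$ error is attained and is positive, and they bounded it from below when $\beta<\pi$. For large $\beta$ they built approximate minimizers by stationary phase. Optimal transport gives the corresponding approximation in two dimensions [3].

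The authors of [1] stress that a large value of $\beta$ does not imply a vanishing minimum. They also note that, when the minimum is unknown, one cannot tell whether the Gerchberg-Saxton algorithm [4] has converged or stalled. This raises a basic question. Is a positive error inherent in shaping with one mask, or can it disappear once compact support is given up?

A rough count suggests that it is inherent. A field with $N$ complex degrees of freedom has $2N$ real parameters. An intensity has twice the bandwidth of the field, so two intensities impose about $4N$ real conditions. We show that a faint, slowly decaying halo around each profile is enough to defeat this count.

### 1.2 Mathematical formulation

Write $e(t)=e^{2\pi it}$ and $\langle x\rangle=1+|x|$, and define the unitary transform

$$\hat u(\xi)=\mathcal F_\beta[u](\xi)=\beta^{d/2}\int_{\mathbb R^d}u(x)\,e(-\beta x\cdot\xi)\,dx .$$

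Up to unimodular factors in the two planes, this is paraxial propagation over a distance $z$, with $\beta=k/(2\pi z)$. For a measurable phase $\varphi$ the error is

$$I_\beta[\varphi]=\big\|\,G-|\mathcal F_\beta[ge^{i\varphi}]|\,\big\|_{L^2}.$$

For $d=1$ this is the functional of [1] after rescaling. An *exact solution* is a function $u=ge^{i\varphi}$ with $I_\beta[\varphi]=0$.

Let $\gamma>0$, $0<s\le1$ and $M\ge1$. We denote by $\mathcal P(\gamma,s,M)$ the class of positive Borel functions $g$ on $\mathbb R^d$ with $\|g\|_{L^2}=1$ such that

$$M^{-1}\langle x\rangle^{-d-\gamma}\le g^2(x)\le M\langle x\rangle^{-d-\gamma},\tag{1.1}$$

$$\int_{\mathbb R^d}\operatorname*{osc}_{B(x,r\langle x\rangle)}(g^2)\,dx\le Mr^s\qquad(0<r\le\tfrac12).\tag{1.2}$$

Here osc is the supremum minus the infimum over the open ball. By (1.1), the power beyond a large radius $R$ is of order $R^{-\gamma}$. Condition (1.2) allows sharp edges, even when $s=1$.

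### 1.3 Connection with phase retrieval and convex integration

The equations $|u|=g$ and $|\hat u|=G$ also prescribe the position and momentum distributions of a quantum state. Pauli's question of whether they determine $u$ has a large literature; see [5, 6], and [7] for recent work on several measurements. Special data can have many solutions [8], even uncountably many [9]. In that literature the data are generated by a known function, so existence is automatic. We know of no earlier existence theorem for a general class of independently prescribed pairs $(g,G)$.

Harmonic analysis offers related results on the circle. De Leeuw, Kahane and Katznelson [10] constructed continuous functions whose Fourier coefficients dominate a given square-summable sequence. Kahane [11] constructed polynomials with unimodular coefficients and nearly constant modulus. Closest in method is the work of Bourgain and Kozma [12], who used an infinite sequence of corrections to build two unimodular functions with equal Fourier moduli and different winding numbers. The common Fourier modulus there is produced by the construction and is not prescribed.

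We follow the strategy of Nash and Kuiper [13, 14]: we start below the constraints and add fast oscillations until they are met. Our first correction uses the modulation $e^{i\alpha\sin\vartheta}$, which appears in [12, Lemma 2] and in the amplitude encoding of Kirk and Jones [15]. Its harmonics land in the other plane as weak *ghost* images, which would interfere with any light sent there later. The new ingredient is a way to absorb these ghosts. It reduces the error to a high power of itself at a polynomial cost in scale, which is why power-law tails suffice.

### 1.4 Organization of the paper and main results

Section 2 contains the obstructions. There is no exact solution when $\beta$ is small. If $\gamma>s$, there are profiles in our class for which the infimum of $I_\beta$ is positive for every $\beta$.

In Section 3 we build an approximate solution by stationary phase, and in Section 4 we correct it. The outcome is our main result, Theorem 4.5:

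> *There is $c_d>0$ such that, if $0<\gamma\le c_ds$ and $g,G\in\mathcal P(\gamma,s,M)$, then*
> $$\min_\varphi I_\beta[\varphi]=0\qquad\text{for all }\beta\ge(2M)^q,$$
> *where $q$ depends only on $d$ and $\gamma$. The minimum is attained by a continuum of fields, no two of which are proportional.*

Section 5 gives two applications. Compactly supported, piecewise Lipschitz profiles become exactly compatible for large $\beta$ after halos of power $\beta^{-c}$ are added. Also, under the hypotheses of the main theorem, every transport plan between $g^2$ and $G^2$ is a short wavelength limit of exact solutions. Section 6 discusses what remains open.

## 2. Results obtained through Fourier analysis

Throughout, $\|\cdot\|$ is the $L^2$ norm and $\|g\|=\|G\|=1$.

### 2.1 Relaxing the constraints

**Lemma 2.1.** *If $|u|\le g$ and $|\hat u|\le G$ almost everywhere and $\|u\|=1$, then $u$ is an exact solution.*

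*Proof.* The nonnegative functions $g^2-|u|^2$ and $G^2-|\hat u|^2$ both have integral zero, by Plancherel's theorem. ∎

We therefore need only keep two upper bounds while raising a single number, the power, to one.

### 2.2 Obstructions from the uncertainty principle

The first obstruction is the argument of [1], adapted to profiles with tails.

**Proposition 2.2.** *If $g$ and $G$ carry power at most $\mu$ outside bounded sets $D$ and $D^*$ respectively, then*

$$\inf I_\beta\ge\sqrt{1-\mu}-\sqrt\mu-(\beta^d|D||D^*|)^{1/2}.$$

*Proof.* Let $|u|=g$. The transform of $u1_D$ is bounded by $(\beta^d|D|)^{1/2}$, and $\|u-u1_D\|\le\sqrt\mu$. Compare the resulting bound for $\|\hat u\|_{L^2(D^*)}$ with $\|G\|_{L^2(D^*)}\ge\sqrt{1-\mu}$. ∎

The second obstruction persists at all wavelengths.

**Theorem 2.3.** *Let $\gamma>s$. There are $M$ and $g\in\mathcal P(\gamma,s,M)$ such that $\inf I_\beta>0$ for every $G\in\mathcal P(\gamma,s,M)$ and every $\beta>0$.*

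*Proof.* Suppose the infimum is zero, and fix $s<\gamma'<\min(\gamma,2)$. If $|u|=g$, then $\|g(\cdot+he_1)-g\|\le\|u(\cdot+he_1)-u\|$, where $e_1$ is the first coordinate vector. Applying Plancherel's theorem along a minimizing sequence gives

$$\|g(\cdot+he_1)-g\|^2\le\int|e(\beta h\xi_1)-1|^2G^2\,d\xi=O(h^{\gamma'})\qquad(h\downarrow0).\tag{2.1}$$

Let $V=V_1\times(0,1)^{d-1}$, where $V_1=(0,1)$ if $s=1$. If $s<1$, take $V_1=\bigcup_{k\ge1}(a_{2k},a_{2k-1})$ with $a_k=k^{-s/(1-s)}$. The number of gaps $a_k-a_{k+1}$ exceeding $h$ is of order $h^{s-1}$, and the other gaps fill an interval of length $O(h^s)$.

In both cases the $h$-neighborhood of $\partial V$ has measure $O(h^s)$, while $|V\triangle(V+he_1)|\ge ch^s$. Hence the normalized multiple $g$ of $(1+1_V)\langle x\rangle^{-(d+\gamma)/2}$ satisfies (1.1) and (1.2) for some $M$, and it violates (2.1). ∎

## 3. Stationary phase construction

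### 3.1 Scales and conventions

From now on

$$b=8d+16,\qquad c_d=\frac1{100\,b^4},\qquad 0<\gamma\le c_ds,\qquad g,G\in\mathcal P(\gamma,s,M).$$

The letter $C$ denotes constants of size at most $(2M)^q$, with $q$ depending only on $d$ and $\gamma$. The symbols $O(\cdot)$ and $\asymp$ refer to such constants. Each stage of the construction has a parameter $\mu$, always assumed to be less than $1/C$ for a sufficiently large $C$. Set

$$R=\mu^{-1/\gamma},\qquad\delta=\mu^{3b},\qquad\epsilon=\mu^{4b^2},\qquad\tau=R^{-1/20}.$$

The restriction on $\gamma$ gives

$$\epsilon^{-b^2}\le R^{1/25},\qquad\tau^s\le\epsilon.\tag{3.1}$$

We treat the two planes alike. A *field* is a pair $(v,\hat v)$. When we work in one plane, $x$ is the variable there, $v$ is the representative of the field there, and $g$ is the prescribed amplitude there. Thus $g$ stands for $G$ in the output plane. We put $e_\sigma(t)=e(\sigma\beta t)$, with $\sigma=1$ in the input plane and $\sigma=-1$ in the output plane.

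Cubes are open and parallel to the axes, and $\ell_Q$ is the side of $Q$. The *power* of a set $U$ is $\int_Ug^2$. In each plane the *core* $D_\nu$ is the cube centered at the origin with power $1-\nu$. By (1.1), its side is $\asymp\nu^{-1/\gamma}$ for $\nu\le\mu$.

A cube $Q$ is *small* if $\operatorname{diam}Q\le\tau\inf_Q\langle x\rangle$. Its *level* is $\rho(Q)=\inf_Qg^2$. Let $w$ be the integrand in (1.2) with $r=\tau$. On every small cube we have

$$g^2\asymp\rho(Q),\qquad0\le g^2-\rho(Q)\le w,\qquad\text{where }\int_{\mathbb R^d}w\le M\epsilon.\tag{3.2}$$

A function $F$ *saturates* a set $U$ if $U$ lies in a small cube of some level $\rho$ and

- $|F|\le(1+C\epsilon)\sqrt\rho$ on $U$;
- $|F|\ge(1-C\epsilon)\sqrt\rho$ on a subset of $U$ of measure at least $(1-C\epsilon)|U|$.

This property survives the addition of a term $O(\epsilon g)$. By (3.2), if $F$ saturates each member of a disjoint family with union $U$, then

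$$\|F\|^2\ge\int_Ug^2-C\epsilon.\tag{3.3}$$

Finally, a Schwartz field $v$ is *$\mu$-admissible* if, in both planes,

$$|v|\le g\ \text{ everywhere},\qquad|v|\le\langle x\rangle^{-d-2}\ \text{ outside }D_\mu,\qquad\|v\|^2\ge1-\mu-\mu^{3b}.\tag{3.4}$$

Such a field nearly fills both cores. Outside them it is at most $\epsilon g$.

### 3.2 Beamlets

Fix a smooth even function $\chi$ with $0\le\chi\le1$ and $|\partial^\alpha\chi|\le C_\alpha\epsilon^{-|\alpha|}$. We require $\chi=1$ for $|y|_\infty\le\frac12-2\epsilon$ and $\chi=0$ for $|y|_\infty\ge\frac12-\epsilon$. For a cube $Q$ with center $x_Q$, let $\chi_Q(x)=\chi((x-x_Q)/\ell_Q)$. The following estimate is proved in Appendix A.

**Lemma 3.1.** *Let $\Lambda\ge\epsilon^{-d-5}$ and*

$$T_\Lambda^\pm(y)=\Lambda^{d/2}e(\mp d/8)\int\chi(z)\,e(\pm\Lambda|z-y|^2/2)\,dz.$$

*Then $|T^\pm_\Lambda-\chi|\le\epsilon$ everywhere. For $|y|_\infty\ge\frac12$ and every $j$, we have $|T^\pm_\Lambda(y)|\le C_j(\Lambda\langle y\rangle)^{-j}$, with $C_j$ depending only on $j$ and $d$.*

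A *beamlet* is a field that is given exactly, in one of the planes, by

$$a=A\,\chi_Q\,e_\sigma(\Phi).$$

Here $A\in\mathbb C$, and $\Phi$ is a real quadratic polynomial whose Hessian is $S$ times the identity, with *slope* $S\ne0$. We call $Q$ the *home* of the beamlet. The cube $Q^*=\nabla\Phi(Q)$ in the other plane is its *image cube*, and $\Lambda=\beta\ell_Q\ell_{Q^*}$ is its *Fresnel number*.

Let $\Phi^*$ be the Legendre transform of $\Phi$, so that $\nabla\Phi^*=(\nabla\Phi)^{-1}$. Completing the square shows that in the other plane the beamlet equals

$$A^*\,T_\Lambda^\pm\!\Big(\frac{x-x_{Q^*}}{\ell_{Q^*}}\Big)\,e_{-\sigma}(\Phi^*),\qquad|A^*|=|A||S|^{-d/2}.\tag{3.5}$$

We call $a^*=A^*\chi_{Q^*}e_{-\sigma}(\Phi^*)$ the *image*. It has slope $1/S$. The part of (3.5) outside $Q^*$ is the *stray field*.

**Lemma 3.2.** *Consider at most $R^{2bd}$ beamlets with $\Lambda\ge R^{1/2}$, $|A^*|\le C$ and $Q^*\subset D_{\mu^b}$. On its image cube, each differs from its image by at most $\epsilon|A^*|$. In each plane, the moduli of the stray fields sum to at most $\epsilon\langle x\rangle^{-d-2}=O(\epsilon g)$.*

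*Proof.* Lemma 3.1 applies by (3.1) and gives the first claim. Since $\langle x\rangle\le CR^b\langle(x-x_{Q^*})/\ell_{Q^*}\rangle$, each stray field is at most $CC_jR^{b(d+2)-j/2}\langle x\rangle^{-d-2}$ for $j\ge d+2$. Take $j$ large in terms of $d$. ∎

We also need a grating that splits one beamlet into many nearly equal orders.

**Lemma 3.3.** *Let $N\ge\epsilon^{-d-5}$ be real. Let $\sum_kp_{N,k}\,e(k\cdot\theta)$ be the Fourier series of $\chi(\theta)e(N|\theta|^2/2)$ on $[-\frac12,\frac12]^d$. Then*

$$\big|N^{d/2}|p_{N,k}|-\chi(k/N)\big|\le\epsilon,\qquad\sum_{|k|_\infty\ge N/2}|p_{N,k}|\le\epsilon.$$

*Proof.* We have $|p_{N,k}|=N^{-d/2}|T_N^+(k/N)|$. Apply Lemma 3.1 with $j=d+1$. ∎

### 3.3 Filling a region with light

Choose a power $2^{-h}\asymp\tau$ with $2^{-h}\le\tau/\sqrt d$. Divide $[-1,1]^d$ into cubes of side $2^{-h}$, and each shell $2^i\le|x|_\infty\le2^{i+1}$, $i\ge0$, into cubes of side $2^{i-h}$. These *blocks* are small, and their sides are $\asymp\tau\langle x\rangle$.

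**Lemma 3.4.** *Let $Y$ be $D_\mu$ or a difference of two cores $D_\nu$ with $\mu^b\le\nu\le\mu$. Let $0<\kappa\le R^{-1/5}$. Let $\mathcal O$ be a finite family of disjoint small cubes $P\subset Y$ with $\ell_P\ge\epsilon^{-2}\kappa\sup_P\langle x\rangle$.*

*Then, up to a set of power $C\epsilon$, the set $Y\setminus\bigcup\mathcal O$ is a disjoint union of cubes, called tiles, with the following properties. Each tile $Q$ lies in a block $\Omega$ with $\rho(\Omega)|Q|=\kappa^d$, and $\ell_Q\ge\kappa\langle x\rangle/C$ on $Q$.*

*Proof.* Cut each block $\Omega$ that meets $Y$ by a grid of side $\kappa\rho(\Omega)^{-1/d}$. Since $\langle x\rangle^\gamma\le C\mu^{-b}$ there, this side lies between $\kappa\langle x\rangle/C$ and $\epsilon^{-1}\kappa\langle x\rangle$. Keep the grid cubes that lie in $\Omega\cap Y$ and miss every member of $\mathcal O$.

What is lost lies in layers along the boundaries of the blocks, the members of $\mathcal O$, and at most two cores. Each layer has thickness at most $\epsilon$ times the side of the cube it borders. By (1.1), its power is at most $C\epsilon$ times the power of that cube. Summing gives the claim. ∎

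There are at most $\kappa^{-d}$ tiles. By (3.2), any $n$ of them have total power $n\kappa^d+O(\epsilon)$.

Take an input tile $Q\subset\Omega$ and an output tile $Q^*\subset\Omega^*$ with the same $\kappa$. To *pair* them is to add the beamlet with home $Q$, image cube $Q^*$, positive slope and $A=\sqrt{\rho(\Omega)}$. By (3.5), $|A^*|^2=\rho(\Omega)|Q|/|Q^*|=\rho(\Omega^*)$. Thus the beamlet saturates both tiles whenever its Fresnel number is at least $R^{1/2}$. A pairing uses each tile at most once, and it is *maximal* if it uses all the tiles of one plane.

**Proposition 3.5.** *Let $\beta\ge C$ and $\mu=\beta^{-\gamma}$. Tile $D_\mu$ in both planes with $\kappa=R^{-1/5}$, and let $F$ be the sum of the beamlets of any maximal pairing. Then $v_0=F/(1+C\epsilon)$ is $\mu$-admissible for a suitable $C$.*

*Proof.* Here $R=\beta$, so all Fresnel numbers are at least $R^{3/5}/C$. By Lemma 3.2, in both planes $F$ saturates the paired tiles and is at most $\epsilon\langle x\rangle^{-d-2}$ elsewhere. Applying (3.3) in a plane where all tiles are paired gives $\|F\|^2\ge1-\mu-C\epsilon$. Since $C\epsilon\le\mu^{3b}$, (3.4) follows. ∎

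## 4. Removal of the diffraction error

Fix a $\mu$-admissible field $v$ and assume $1\le\beta\le R$. We will construct a $\mu^b$-admissible field close to $v$. Put

$$\ell_0=R^{-2d-3},\qquad\lambda=R^{2d+4},\qquad K=\lambda^2=R^{b/2},$$

and in each plane define the zones

$$Z_j=\{X_j/2<|x|_\infty<X_j/\epsilon\},\qquad X_j=\epsilon^{-(d+7)(j+1)}K,\qquad0\le j\le b.$$

The zones are disjoint. By (3.1) they lie in $|x|_\infty\le R^{1/25}K$ and in the *outer shell* $D_{\mu^b}\setminus D_{\mu^{b/2}}$. In particular $X_j^\gamma\le\mu^{-b}$.

For a beamlet with a small image cube $P$, we define its *contrast* $t=|A^*|/\sqrt{\rho(P)}$ and its *weight* $m=\rho(P)|P|$.

### 4.1 Placing the diffraction orders

**Lemma 4.1.** *Let $\mathcal N$ be a finite nonempty set of nonzero integers. Suppose finitely many points $y_i\in\mathbb R^d$ and lengths $L_i$ satisfy $2^d|\mathcal N|^2\sum_iL_i^d\le X^d$. Then there are $W_i$ with $X\le|W_i|_\infty\le2X$ such that the cubes with side $L_i$ and center $y_i+nW_i$, over all $i$ and all $n\in\mathcal N$, are disjoint.*

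*Proof.* Choose the $W_i$ in order of decreasing $L_i$. Cubes with the same $i$ are disjoint because $L_i\le X$. For each $n$, an earlier cube of side $L_{i'}$ excludes a set of vectors $W_i$ of measure at most $(2L_{i'})^d$. The total excluded measure is at most $X^d$, which is less than the measure of $\{X\le|W|_\infty\le2X\}$. ∎

### 4.2 Saturating the cores

In each plane, call the cubes of a grid of side $\ell_0$ that lie in $D_\mu$ the *cells*. They are small, and they cover $D_\mu$ up to power $\epsilon$.

**Lemma 4.2.** *There is a finite family of beamlets whose homes are cells, with the following properties in each plane.*

1. *Each cell is saturated by the sum of $v$ and the beamlets with that home. The sum of all the beamlets with homes in the plane has squared norm at most $C\delta$.*
2. *The image cubes are small and disjoint, lie in $Z_0$, and have sides at least $\lambda$.*
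3. *The contrasts are at most $\delta^{1/5}$. Each weight is at most $\epsilon^{-1}\ell_0^d$, and the weights sum to at most $\delta^{2/5}$.*

*Proof.* By (3.4) in the other plane and the Cauchy-Schwarz inequality,

$$|\nabla v|\le C\beta^{1+d/2}R^{1+d/2}\le CR^{d+2}.$$

Let $Q$ be a cell, and put $\rho=\rho(Q)\ge R^{-d-\gamma}/C$. Let $v_Q$ be a value of $v$ of least modulus on $\overline Q$. Then $|v_Q|\le\sqrt\rho$, and $|v-v_Q|\le CR^{-d-1}\le\epsilon\sqrt\rho$ on $Q$. By (3.4), the deficits $r_Q=(\rho-|v_Q|^2)\ell_0^d$ satisfy

$$\sum_Qr_Q\le\int_{D_\mu}(g^2-|v|^2)+C\epsilon\le2\delta.\tag{4.1}$$

If $r_Q<\epsilon\rho\ell_0^d$, then $v$ already saturates $Q$ and we add nothing.

For the other cells write $v_Q=\sqrt\rho\,e^{i\psi}J_0(\alpha)$, with $\alpha$ between $0$ and the first zero of the Bessel function $J_0$. In this range $\alpha<3$, and

$$e^{i\alpha\sin\vartheta}=\sum_nJ_n(\alpha)e^{in\vartheta},\qquad|J_n(\alpha)|\le\frac{(\alpha/2)^{|n|}}{|n|!},\qquad\alpha^2\le C(1-J_0(\alpha)^2).\tag{4.2}$$

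Let $n_0=\lceil\log(1/\epsilon)\rceil$, and define $\Delta_Q$ by

$$\Delta_Q^d=\delta^{-1/2}X_0^{d+\gamma}r_Q.$$

The bounds $\epsilon R^{-d-\gamma}\ell_0^d/C\le r_Q\le C\ell_0^d$ give $\Delta_Q\ge K\ell_0/R=\lambda$ and $n_0\Delta_Q\le R^{-2}X_0$. By (4.1),

$$\sum_Q(n_0\Delta_Q)^d\le2n_0^d\mu^{b/2}X_0^d.$$

We may therefore apply Lemma 4.1 with $X=X_0$, $y_Q=0$, $L_Q=n_0\Delta_Q$ and $\mathcal N=\{n:0<|n|\le n_0\}$. With the resulting vectors $W_Q$, set

$$\Psi=W_Q\cdot x+\frac{\Delta_Q}{2\ell_0}|x-x_Q|^2,\qquad a_n=\sqrt\rho\,e^{i\psi}J_n(\alpha)\,\chi_Q\,e_\sigma(n\Psi)\quad(n\in\mathcal N).$$

With $\vartheta=2\pi\sigma\beta\Psi$, (4.2) gives on $Q$

$$v+\sum_na_n=(1-\chi_Q)v_Q+\chi_Q\sqrt\rho\,e^{i\psi+i\alpha\sin\vartheta}+O(\epsilon\sqrt\rho).$$

This function saturates $Q$. Also $\|\sum_na_n\|^2\le Cr_Q$ by (4.2), so part 1 follows from (4.1).

The image cube of $a_n$ has center $nW_Q$ and side $|n|\Delta_Q$, which gives part 2. Its level is $\asymp(|n|X_0)^{-d-\gamma}$. Therefore

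$$t^2\le C\,\frac{r_Q\,(|n|X_0)^{d+\gamma}}{(|n|\Delta_Q)^d}\le Cn_0\delta^{1/2},\qquad m\le C\delta^{-1/2}r_Q.$$

The weights sum to at most $Cn_0\delta^{1/2}$, and part 3 follows. ∎

### 4.3 Absorbing the ghosts

We call the beamlets of Lemma 4.2 the *ghosts of generation $0$*. Their images are too weak to saturate their image cubes, but may be too strong to ignore. We complete each image to a function of constant modulus by means of the identity

$$\frac{z+t}{1+tz}=t+\sum_{n\ge1}c_nz^n,\qquad c_n=(1-t^2)(-t)^{n-1},\qquad|z|=1,\ 0\le t<1.\tag{4.3}$$

The left side is unimodular. The term $n=1$ is strong, and it can be made to saturate a region of the other plane. The term $n=2$ has about the same power as the original ghost, so at first nothing is gained. However, we can choose the curvature of $z$ so that this term is nearly focused. It then saturates a much smaller region, and only the terms $n\ge3$ remain as ghosts.

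This requires slopes of order one, which we arrange in a preliminary generation. Set

$$t_0=\delta^{1/5},\qquad t_1=Ct_0,\qquad t_{j+1}=Ct_j^2\quad(1\le j<b).$$

Then every $t_j\le\mu^{b/2}$, and $t_j\le\mu^{2^j+1}$ by induction. In particular $t_b\le\epsilon$.

The ghosts of generation $j$ will satisfy the following conditions in each plane.

- **(G1)** Their image cubes are small and disjoint, lie in $Z_j$, and have sides at least $\lambda/C$. Their homes lie in $D_\mu$ if $j=0$, and in $Z_{j-1}$ otherwise.
- **(G2)** Their contrasts are at most $t_j$. Each weight is at most $\epsilon^{-1}\ell_0^d$, and the weights sum to at most $C\delta^{2/5}$.
- **(G3)** The slopes $S$ of their images satisfy $|S|\le\frac12$ if $j=0$, and $|S|\asymp1$ otherwise.

Generation $0$ satisfies these conditions, since there $|S|\le\ell_0/\lambda$. The constants may grow with $j$, but $j\le b$. A ghost is *faint* if its contrast is at most $\epsilon$.

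**Lemma 4.3.** *Suppose (G1)–(G3) hold for some $j<b$. To each ghost of generation $j$ that is not faint we can attach finitely many beamlets, whose home is its image cube $P$, so that the following hold.*

1. *The image of the ghost plus the attached beamlets saturates $P$.*
2. *The new image cubes are small and disjoint, lie in $Z_{j+1}$, and have sides at least $\epsilon^3\lambda$.*
3. *The new beamlets are of two kinds. The* tuned *ones fall into groups, and the images in each group together saturate the union of their image cubes. The others are the ghosts of generation $j+1$, and they satisfy (G1)–(G3).*

*Proof.* Write the image of the ghost, in its own plane, as $t\sqrt\rho\,\chi_Pe_\sigma(\Phi)$. Here $\rho=\rho(P)$, and a constant phase has been absorbed into $\Phi$. Let $S$ be the slope of $\Phi$ and $m=\rho|P|$ the weight. The point $y=\nabla\Phi(x_P)$ is the center of the ghost's home. Put $X=X_{j+1}$ and $n_1=9b$.

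*Step 1: reserving space.* Let $L=C_1(mX^{d+\gamma})^{1/d}$, with $C_1$ to be fixed in Step 3. By (G2),

$$L\le R^{-2}X,\qquad\sum_{\rm ghosts}L^d\le C\mu^{b/5}X^d.$$

Lemma 4.1 provides a vector $W$ for each ghost such that all the cubes $\Omega_n$ with side $L$ and center $y+nW$, $1\le n\le n_1$, are disjoint. These cubes lie in the plane opposite to $P$.

Since $|y|_\infty\le\epsilon X$, they are contained in $X/2<|x|_\infty<3n_1X$. They are therefore small and lie in $Z_{j+1}$. Their levels satisfy $\rho_n=\rho(\Omega_n)\asymp X^{-d-\gamma}$, with constants independent of $C_1$.

*Step 2: tuning.* We choose real numbers $B$ and $N$ and put $S_n=S+nB$. Call the order $n$ *tuned* if we impose

$$\rho\,c_n^2=\rho_n\,(nN|S_n|)^d.\tag{4.4}$$

If $j=0$, take $B=1$ and define $N$ by (4.4) with $n=1$. Only this order is tuned, and all $|S_n|\asymp1$.

If $j\ge1$, take $B=-(1-\zeta)S/2$, where $\zeta$ is defined by

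$$\frac{4\zeta}{1+\zeta}=\Big(\frac{t^2\rho_1}{\rho_2}\Big)^{1/d}.\tag{4.5}$$

Since $\epsilon<t\le\mu^{b/2}$, we have $\epsilon^2/C\le\zeta\le\frac16$. Then

$$S_1=\tfrac12(1+\zeta)S,\qquad S_2=\zeta S,\qquad\tfrac14|S|\le|S_n|\le n|S|\quad(n\ge3).$$

Again define $N$ by (4.4) with $n=1$. We have $c_2^2=t^2c_1^2$ and $2|S_2|/|S_1|=4\zeta/(1+\zeta)$, so (4.5) shows that (4.4) holds for $n=2$ as well. Thus the orders $1$ and $2$ are tuned.

In both cases $|S_1|\asymp1$. Since $P\subset Z_j$,

$$N\asymp(\rho/\rho_1)^{1/d}\ge\epsilon^{-d-6}/C.$$

Hence $N\ge\epsilon^{-d-5}$, and Lemma 3.3 applies to every $nN$.

*Step 3: the new beamlets.* Put

$$\omega=\ell_P\max_{n\le n_1}|S_n|,\qquad\Psi=W\cdot x+\tfrac12B|x-x_P|^2.$$

For $1\le n\le n_1$ and $k\in\mathbb Z^d$ with $|k|_\infty<nN/2$, define

$$a_{n,k}=\sqrt\rho\;c_n\,p_{nN,k}\;\chi_P\;e_\sigma(\Phi+n\Psi+\omega k\cdot x).$$

The image cube of $a_{n,k}$ has center $y+nW+\omega k$ and side $|S_n|\ell_P$, which lies between $\epsilon^3\lambda$ and $\omega$. For fixed $n$ these cubes are disjoint. They lie in a cube centered at $y+nW$ of side

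$$(nN+1)\omega\le CN|S_1|\ell_P\le C(m/\rho_1)^{1/d},$$

where we used (4.4). The constants here do not depend on $C_1$, so we can fix $C_1$ large enough that this cube lies in $\Omega_n$. This proves part 2.

*Step 4: the field on $P$.* Let $\theta\in[-\frac12,\frac12)^d$ be congruent to $\sigma\beta\omega x$ modulo $\mathbb Z^d$, and put $z=e(N|\theta|^2/2)\,e_\sigma(\Psi)$. By Lemma 3.3,

$$\sum_ka_{n,k}=\sqrt\rho\,\chi_Pe_\sigma(\Phi)\,c_n\big(\chi(\theta)z^n+O(\epsilon)\big).$$

Also $\sum_{n>n_1}|c_n|\le2t^{n_1}\le\epsilon$. By (4.3), the image of the ghost plus all the $a_{n,k}$ equals

$$\sqrt\rho\,\chi_Pe_\sigma(\Phi)\Big[(1-\chi(\theta))\,t+\chi(\theta)\frac{z+t}{1+tz}\Big]+O(\epsilon\sqrt\rho).$$

The bracket has modulus at most one, with equality where $\chi(\theta)=1$. The side of $P$ exceeds the period $1/(\beta\omega)$, so $\chi_P\chi(\theta)=1$ on a fraction at least $1-C\epsilon$ of $P$. This proves part 1.

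*Step 5: the images.* By (3.5) and Lemma 3.3, the image amplitude of $a_{n,k}$ has modulus

$$\sqrt\rho\,|c_n|\,(nN|S_n|)^{-d/2}\big(\chi(k/(nN))+O(\epsilon)\big).\tag{4.6}$$

For a tuned order this is $\sqrt{\rho_n}\,(\chi(k/(nN))+O(\epsilon))$. Moreover $\chi(k/(nN))=1$ for a fraction at least $1-C\epsilon$ of the indices $k$. The images of that order therefore saturate the union of their cubes, which lies in the small cube $\Omega_n$.

For every other order, $|S_n|\asymp|S_1|\asymp1$. Comparing (4.6) with (4.4) for $n=1$ shows that the contrast is at most $Ct^{n-1}\le t_{j+1}$. The weight is at most

$$C\rho_1(|S_1|\ell_P)^d\le CmN^{-d}\le m.$$

There are at most $CN^d$ such beamlets, so their weights sum to at most $Cm$. Their images have slopes $1/S_n$, and their image cubes have sides $\asymp\ell_P$. This proves (G1)–(G3) for $j+1$. ∎

### 4.4 The iteration

**Proposition 4.4.** *Let $v$ be $\mu$-admissible, with $\mu\le1/C$ and $1\le\beta\le\mu^{-1/\gamma}$. There are $\mu^b$-admissible fields $v_+$ and $v_-$ that agree on the input core $D_\mu$ and satisfy*

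$$\|v_\pm-v\|\le3\sqrt\mu,\qquad\|v_+-v_-\|\ge\sqrt\mu.$$

*Proof.* Apply Lemma 4.2, and then Lemma 4.3 for $j=0,\dots,b-1$. All ghosts of generation $b$ are faint. In each plane the image cubes produced so far are disjoint, because the zones are disjoint. Call such a cube *occupied* unless it belongs to a faint ghost.

Next we fill the rest of $D_{\mu^b}$ using Lemma 3.4.

- Tile the *inner shell* $D_{\mu^{b/2}}\setminus D_\mu$ of each plane with $\kappa=R^{-1/5}$, and take a maximal pairing. Both inner shells have power $\mu-\mu^{b/2}$, so the unpaired tiles have power $O(\epsilon)$ in either plane. The Fresnel numbers are at least $\kappa^2R^2/C\ge R$.
- Tile the outer shell of each plane with $\kappa=R^{-2d-5}$, avoiding the occupied cubes, and take a maximal pairing. Lemma 3.4 applies because in the zones $\epsilon^{-2}\kappa\langle x\rangle\le C\epsilon^{-2}R^{-24/25}\lambda\le\epsilon^3\lambda$. The Fresnel numbers are at least $\kappa^2K^2/C\ge R$.

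Let $F_\pm$ be the sum of $v$ and all the beamlets, with those of the inner shell taken with the sign $\pm$.

The beamlets of Lemmas 4.2 and 4.3 have Fresnel numbers at least $\ell_0\lambda=R$. There are at most $CR^{bd}$ of them, since their image cubes are disjoint, have sides at least one, and lie in $D_{\mu^b}$. Hence Lemma 3.2 applies to the whole family.

In either plane, the following contributions to $F_\pm$ are therefore $O(\epsilon g)$:

- the sum of the stray fields;
- the differences between the beamlets and their images on the image cubes;
- the images of the faint ghosts;
- the field $v$ outside $D_\mu$.

For the second and third items, note that a point lies in at most one tile and at most one other image cube.

What remains on the cells, the occupied cubes and the paired tiles is described by Lemma 4.2, Lemma 4.3 and Section 3.3 respectively. So $F_\pm$ saturates every cell, every image cube of a ghost that is not faint, every tuned group of cubes, and every paired tile. These sets are disjoint. Off them, $|F_\pm|\le|v|+C\epsilon g$. Thus in both planes

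$$|F_\pm|\le(1+C\epsilon)g\ \text{ everywhere},\qquad|F_\pm|\le(1+\epsilon)\langle x\rangle^{-d-2}\ \text{ outside }D_{\mu^b}.$$

In at least one plane every tile of the outer shell is paired. In that plane the saturated sets cover $D_{\mu^b}$ up to power $C\epsilon$, so (3.3) gives

$$\|F_\pm\|^2\ge1-\mu^b-C\epsilon.$$

By Plancherel's theorem this holds in both planes. Since $C\epsilon\le(\mu^b)^{3b}$, the fields $v_\pm=F_\pm/(1+C\epsilon)$, with a common sufficiently large $C$, are $\mu^b$-admissible.

By Lemma 4.2, the norm of $v_\pm-v$ on $D_\mu$ is at most $C\sqrt\delta$. Outside $D_\mu$ it is at most $2\sqrt\mu$, since both fields are bounded by $g$. This gives the first inequality.

Finally, $F_+-F_-$ is twice the sum of the beamlets of the inner shell. That sum vanishes on the input core and has squared norm at least $\mu-\mu^{b/2}-C\epsilon$. The remaining claims follow. ∎

**Theorem 4.5 (Exact beam shaping).** *Let $d\ge1$, $0<s\le1$ and $0<\gamma\le c_ds$. There is $q=q(d,\gamma)$ with the following property. If $g,G\in\mathcal P(\gamma,s,M)$ and $\beta\ge(2M)^q$, then there is $u\in L^2(\mathbb R^d)$ with*

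$$|u|=g\quad\text{and}\quad|\mathcal F_\beta[u]|=G\qquad\text{almost everywhere}.$$

*In fact, within distance $4\beta^{-\gamma/2}$ of each field $v_0$ of Proposition 3.5 there is a continuum of such functions, no two of which are proportional.*

*Proof.* Put $\mu_0=\beta^{-\gamma}$ and $\mu_{i+1}=\mu_i^b$. For $q$ large, every $\mu_i$ is small enough for the results above, and $\beta\le\mu_i^{-1/\gamma}$.

Given a sequence of signs, Proposition 4.4 produces $\mu_i$-admissible fields $v_i$ with $\|v_{i+1}-v_i\|\le3\sqrt{\mu_i}$. They converge in $L^2$, in both planes, to a field $u$ with $\|u-v_i\|\le4\sqrt{\mu_i}$. By (3.4), $|u|\le g$ and $|\hat u|\le G$ almost everywhere, and $\|u\|=1$. Lemma 2.1 shows that $u$ is an exact solution.

Suppose $u$ and $u'$ come from sign sequences that first differ in the step from $v_i$ to $v_{i+1}$. Then, in the input plane,

$$\|u-u'\|\ge\sqrt{\mu_i}-8\sqrt{\mu_{i+1}},\qquad\|u-u'\|_{L^2(D_{\mu_i})}\le8\sqrt{\mu_{i+1}}.$$

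If $u'=cu$, the second inequality gives $\|u-u'\|=|1-c|\le16\sqrt{\mu_{i+1}}$. This contradicts the first. ∎

## 5. Applications

### 5.1 Hard-edged beams with a faint halo

Let $g_0$ and $G_0$ be bounded nonnegative profiles of unit power. Suppose each is Lipschitz on each of finitely many disjoint bounded Lipschitz domains and vanishes elsewhere. Truncated Gaussians, rings, flat tops and pixelated images are examples. No exact solution exists for such a pair, since a nonzero function and its transform cannot both have compact support.

Fix $\gamma=c_d$, and let $H$ be the probability density proportional to $\langle x\rangle^{-d-\gamma}$.

**Corollary 5.1.** *There is $c=c(d)>0$ with the following property. For all $\beta$ sufficiently large in terms of $g_0$ and $G_0$, and all $\eta\in[\beta^{-c},1]$, a single phase mask converts the intensity $(1-\eta)g_0^2+\eta H$ exactly into $(1-\eta)G_0^2+\eta H$.*

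*Proof.* We have $|\nabla H|\le(d+1)H/\langle x\rangle$, and the $r$-neighborhood of a Lipschitz boundary has measure $O(r)$. Hence both amplitudes lie in $\mathcal P(\gamma,1,M_0/\eta)$, with $M_0$ independent of $\eta$. Apply Theorem 4.5 and take $c=1/(2q)$. ∎

### 5.2 Prescribed ray distributions and perfect diffusers

A *transport plan* is a probability measure $\pi$ on $\mathbb R^d\times\mathbb R^d$ with marginals $g^2dx$ and $G^2d\xi$. It records which part of the input illuminates which part of the target. The stationary phase ansatz of [1, 2] corresponds to the monotone plan.

**Theorem 5.2.** *Let $g,G\in\mathcal P(\gamma,s,M)$ with $0<\gamma\le c_ds$, and let $\pi$ be any transport plan. There are exact solutions $u_\beta$, for all large $\beta$, such that*

$$\lim_{\beta\to\infty}\int f_2(\xi)\,\big|\mathcal F_\beta[f_1u_\beta](\xi)\big|^2d\xi=\int|f_1(x)|^2f_2(\xi)\,d\pi(x,\xi)$$

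*for all continuous compactly supported $f_1$ and $f_2$.*

*Proof.* We choose the pairing in Proposition 3.5. Let $n_i$ be the number of tiles in the input block $\Omega_i$, and put

$$\theta_i=\kappa^dn_i\Big/\int_{\Omega_i}g^2\le1.$$

Define $\theta_j^*$ in the same way for the output blocks $\Omega_j^*$, and let $\pi_{ij}=\pi(\Omega_i\times\Omega_j^*)$. Pair

$$n_{ij}=\lfloor\kappa^{-d}\theta_i\theta_j^*\pi_{ij}\rfloor$$

tiles of $\Omega_i$ with tiles of $\Omega_j^*$. The marginal conditions ensure that there are enough tiles. Then extend to a maximal pairing.

At most $C\tau^{-d}\log R$ blocks in each plane contain tiles. Hence

$$\sum_{i,j}(\pi_{ij}-\kappa^dn_{ij})\le2(\mu+C\epsilon)+C\kappa^d\tau^{-2d}\log^2R\longrightarrow0.$$

Let $\pi_\beta$ assign mass $\kappa^d$ to the point $(x_Q,x_{Q^*})$ for each pair of tiles. Its total mass is at most one, and the diameters of the blocks tend to zero locally uniformly. It follows that $\pi_\beta\to\pi$ weakly.

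By Theorem 4.5 there is an exact solution $u_\beta=\sum_Qa_Q+o(1)$ in $L^2$, where the $a_Q$ are the beamlets of the pairing. Uniform continuity gives $f_1u_\beta=\sum_Qf_1(x_Q)a_Q+o(1)$. By Lemma 3.2, its transform is $\sum_Qf_1(x_Q)a_Q^*+o(1)$.

The images $a_Q^*$ have disjoint supports and squared norms $\kappa^d(1-O(\epsilon))$. The integral in the theorem is therefore $\int|f_1|^2f_2\,d\pi_\beta+o(1)$, and the claim follows. ∎

For the product plan, every fixed part of the aperture illuminates the whole target in the limit, as with a diffuser. Nevertheless the full beam has no speckle, since its intensity is exactly $G^2$.

## 6. Summary and discussion

For positive profiles with power-law tails we have found three kinds of behavior.

1. For small $\beta$, the uncertainty principle keeps the error away from zero, as in [1].
2. If $\gamma>s$, the error can be positive for every $\beta$, because the input is too rough for the decay of the target.
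3. If $\gamma\le c_ds$, the error is exactly zero for every pair of profiles once $\beta\ge(2M)^q$.

In the third regime the minimum of $I_\beta$ is known, so an iteration that stalls at a positive error has not found a global minimizer. Global minimizers also need not resemble the stationary phase ansatz, since by Theorem 5.2 the functional prefers no transport plan to any other.

The results have clear limits. We have not tried to optimize $c_d$, and the phases we construct are only known to be measurable, so the proof is not a practical design method. Positivity of both profiles is used to absorb the stray fields. In particular, the theorem does not apply to the axial geometry of [1], where the profiles are supported on half-lines.

The main open problem is the critical tail exponent, which we have placed between $c_ds$ and $s$. For $s=1$ the upper value corresponds to the tail produced by diffraction at a hard edge. We also do not know whether smooth profiles with arbitrary power-law tails can always be shaped exactly at short wavelengths.

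## Appendix A. Proof of Lemma 3.1

Let $\tilde\chi=\mathcal F_1[\chi]$. The function $T_\Lambda^\pm$ is obtained from $\chi$ by the Fourier multiplier $e(\mp|k|^2/(2\Lambda))$. Since $|\tilde\chi(k)|\le C\epsilon^{-d-3}\langle k\rangle^{-d-3}$,

$$|T^\pm_\Lambda-\chi|\le\frac\pi\Lambda\int|k|^2|\tilde\chi(k)|\,dk\le C\Lambda^{-1}\epsilon^{-d-3}\le C\epsilon^2\le\epsilon.$$

Now let $|y_i|=|y|_\infty\ge\frac12$. On the support of $\chi$ we have $|z_i-y_i|\ge c\,\epsilon\langle y\rangle$, with $c$ depending only on $d$. Integrate by parts in $z_i$.

Each step divides by $2\pi\Lambda|z_i-y_i|$. The derivative costs at most a multiple of $\epsilon^{-1}$, whether it falls on $\chi$ or on a power of $(z_i-y_i)^{-1}$. Up to a constant, each step therefore gains the factor

$$(\Lambda\epsilon^2\langle y\rangle)^{-1}\le(\Lambda^{2/3}\langle y\rangle)^{-1}.$$

After $2j+d$ steps the prefactor $\Lambda^{d/2}$ is absorbed, and we obtain $|T_\Lambda^\pm(y)|\le C_j(\Lambda\langle y\rangle)^{-j}$. ∎
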